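# Rising Rested Bandits under Restless Drift: A Sharp Threshold and Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stochastic Multi-Armed Bandits (MABs) whose arms improve when pulled, along unknown non-decreasing concave curves, while the environment also changes on its own. Existing theory handles each effect alone. We show that together they create a new cost, because the learner must find out which of the two is moving the rewards. Let $K$ be the number of arms, $T$ the horizon, $S$ the number of stationary pieces, and $\Lambda$ the instance-dependent term in the regret of rising bandits. When the drift is additive, the smallest $A$ for which regret $\mathcal O(\Lambda)+A$ can be guaranteed is $\widetilde\Theta(\min\{T,K(T^{2/3}+S^2)\})$. We attain it with an algorithm, R-ed-RCT, that randomizes the pace at which arms are trained and knows neither $S$ nor the curves. For arbitrary interactions between the two effects and fixed $K$, the instances with $\Lambda=o(T)$ are learnable if and only if $S=o(\sqrt T)$. For a variation budget $V$, the threshold is $V=o(T^{1/4})$.

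## 1. Introduction

In a stochastic MAB, a learner repeatedly pulls one of $K$ arms and observes only the reward of that arm. The classical theory assumes that the expected rewards never change. This assumption has been relaxed in two directions.

In *restless* bandits, the expected rewards change with time. With $S$ stationary pieces, the optimal regret is $\widetilde\Theta(\sqrt{KST})$ [3, 4]. With total variation $V\ge1$, it is $\widetilde\Theta((KV)^{1/3}T^{2/3})$ [5]. Thus, learning survives an almost linear amount of change.

In *rested* bandits, an arm changes because it is pulled. In the *rising* case, its expected reward is non-decreasing and concave in the number of pulls [14]. Fiandri, Metelli and Trovò [11], building on [20], show that the algorithm R-ed-UCB has regret $\widetilde{\mathcal O}(KT^{2/3})$ plus a term that measures how slowly the curves flatten. The algorithm needs no knowledge of the curves: it reads the increments off the recent rewards and extrapolates them.

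The applications that motivate rising bandits contain both effects. In online model selection, a model improves with training while the data distribution shifts. In recommendation, a user becomes familiar with an item while tastes change. A flat sequence of rewards may then come from an arm that has converged, or from an improving arm in a worsening environment. The first arm can be left alone, whereas the second should be trained. This paper determines when the two can be told apart, and at what cost.

**Original Contribution.** We study expected rewards $\mu_i(t,n)$ that depend on both the round $t$ and the number of pulls $n$. Regret is measured against the best sequence of actions.

- We prove that an additive cost of order $\min\{T,K(T^{2/3}+S^2)\}$ is unavoidable, even if the change points are known (Theorem 1 and Corollary 2).
- We design an estimator of the increments that the drift cannot bias upward. The resulting algorithm matches the lower bound up to logarithms, without knowing $S$, whenever the drift changes the increments by at most a constant factor (Theorem 7).
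- We find the exact threshold of learnability when the drift may reshape the curves arbitrarily (Theorem 9).

| Drift measure | Drift alone | Rising arms with additive drift | Learnable if and only if |
|---|---|---|---|
| $S$ pieces | $\sqrt{KST}$ | $\Lambda+K(T^{2/3}+S^2)$ | $S=o(\sqrt T)$ |
| Variation $V\ge 1$ | $(KV)^{1/3}T^{2/3}$ | $\Lambda+KV^{4/3}T^{2/3}$ | $V=o(T^{1/4})$ |

*Table 1. Optimal rates, capped at $T$ and up to logarithms. The last two columns are proved here.*

## 2. Related Works

**Restless and Rested Bandits.** The closest result is by Seznec et al. [23]. They prove that rested and restless *decay* together force linear regret, already with one change point per arm. For rising rewards, Metelli et al. [20] use the notation $\mu_i(t,n)$ but analyze the two dependences separately. Migali et al. [21] sharpen the restless case. Genalti et al. [13] interpolate between the two cases with a graph that specifies which arms advance after each pull. In their model, every change is triggered by a pull. We know of no earlier guarantee for rising rested arms under exogenous drift.

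**Non-Stationary Bandits.** Abrupt changes are studied in [3, 4, 12] and variation budgets in [5]. As a subroutine, we use a variant of Exp3.S [3], which is based on fixed share [15].

**Rising Bandits.** Besides [11, 14, 20], Amichay and Mansour [1] obtain the minimax regret for linear curves. Competitive ratios for general concave curves are studied in [6, 18]. In these rested models, the curves do not depend on time.

**Randomized Experiments.** Our estimator adapts the delayed-start design of clinical trials [9] to a single unit. Randomization against temporal confounding also underlies switchback experiments [7], N-of-1 trials [19] and semiparametric bandits [17]. In our setting, a treatment can never be undone, and every measurement is itself a treatment. We also use Huber's clipping [16] and a cumulative-sum alarm in the spirit of Page [22]. Hiding a signal in a Gaussian random walk is an idea from the lower bounds for switching costs [8, 10].

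## 3. Problem Setting

Let $T\ge K\ge2$ be known to the learner. An instance is a family of distributions $\nu_i(t,n)$ on $[0,1]$, with means $\mu_i(t,n)$, fixed before the interaction. At round $t\in[T]$, the learner selects $I_t\in[K]$, possibly at random, and observes a fresh sample $R_t\sim\nu_{I_t}(t,N_{I_t,t})$. Here $N_{i,t}$ counts the pulls of arm $i$ up to and including round $t$. Subgaussian rewards are treated in Appendix B.

**Rising Bandits.** We make the following assumption throughout.

**Assumption 1.** For every $i$ and $t$, the increments $\gamma_i(t,n):=\mu_i(t,n+1)-\mu_i(t,n)$ are non-negative and non-increasing in $n\ge1$.

No monotonicity in $t$ is required. Let $\gamma_i(n):=\max_t\gamma_i(t,n)$. This sequence is non-increasing, and $\gamma_i(n)\le1/n$ because the means lie in $[0,1]$.

**Learning Problem.** Let $J_\mu(\pi,T)$ be the expected total reward of a policy $\pi$. We consider the policy regret [2]
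$$R_\mu(\pi,T):=\max_{\pi'}J_\mu(\pi',T)-J_\mu(\pi,T).$$

**Problem Characterization.** We describe an instance by three quantities. The *training cost* is
$$\Lambda_\mu:=\max_{N_1+\dots+N_K\le T}\ \sum_{i\in[K]}\sum_{n=1}^{N_i}\min\{1,T\gamma_i(n)\}.$$
It refines the cumulative increment $\Upsilon_\mu(M,q):=\sum_{n=1}^{M-1}\max_i\gamma_i(n)^q$ of [11]:
$$\Lambda_\mu\le K+KT^q\,\Upsilon_\mu(\lceil T/K\rceil,q)\qquad\text{for every }q\in[0,1].\tag{1}$$

The *effective number of pieces* $S_\mu$ is the least integer $S$ for which $[T]$ splits into at most $S$ intervals, called pieces, such that
$$|\mu_i(t,n)-\mu_i(t',n)|\le\sqrt{S/T}\quad\text{for all }i,n\text{ and all }t,t'\text{ in the same piece}.\tag{2}$$
It is at most the number of exactly stationary pieces. It also covers gradual drift: if $V_\mu:=\sum_{t<T}\sup_{i,n}|\mu_i(t+1,n)-\mu_i(t,n)|$, then
$$S_\mu\le2+(TV_\mu^2)^{1/3}.\tag{3}$$

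The *distortion* $\kappa_\mu$ is the least $\kappa\ge1$ such that $\gamma_i(n)\le\kappa\,\gamma_i(t,n)$ for all $i,t,n$, and is infinite if there is none. The case $\kappa_\mu=1$ is that of *additive* instances, $\mu_i(t,n)=g_i(n)+d_i(t)$. Instances of the form $a_i(t)g_i(n)+d_i(t)$ with $a_i(t)\in[1/\kappa,1]$ have distortion at most $\kappa$.

**Optimal Policy.** Under drift, the optimal policy need not be constant. Our upper bounds hold against $\sum_t\max_i\mu_i(t,T)$, the reward of an oracle whose arms are fully trained from the start. This quantity dominates $J_\mu(\pi',T)$ for every $\pi'$.

## 4. Lower Bounds for Regret Minimization under Drift

We first treat additive drift, and then show that unbounded distortion has a further cost. The symbol $c$ denotes positive universal constants. All proofs are in Appendix A.

### 4.1 Lower Bounds for Additive Drift

**Theorem 1.** *Let $S\le\sqrt T$ be a positive integer and let $0<m\le T/64$. For every policy $\pi$, there is an additive Bernoulli instance $\mu$, with at most $S$ stationary pieces and $V_\mu\le\sqrt{S^3\log(46K)/T}$, for which one of the following holds:*

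*(a) $\Lambda_\mu=0$ and $R_\mu(\pi,T)\ge c\min\{T,\ Km^{2/3}+K(mS/T)^2\}$;*

*(b) $\Lambda_\mu\le m$ and $R_\mu(\pi,T)\ge T/64$.*

In words, a policy either wastes pulls on arms that never improve, or misses an arm that becomes the best after $m$ pulls. Taking $m=T/(128C)$ gives the following statement.

**Corollary 2.** *Let $C\ge1$ and $S\le\sqrt T$. If $R_\mu(\pi,T)\le C\Lambda_\mu+A$ on all additive instances with $S_\mu\le S$, then*
$$A\ge c\min\left\{T,\ K(T/C)^{2/3}+K(S/C)^2\right\}.$$

The hard drift is a random walk that takes a step of order $w^{-1/2}$ every $w=T/S$ rounds. An increment of $1/T$ raises the mean by at most $w/T$ between two steps, and the next step masks this gain. Evidence about the increment therefore accumulates at a rate of only $w^2/T^2=1/S^2$ per pull. The walk stays bounded as long as $S\lesssim\sqrt T$.

### 4.2 Lower Bound for Unbounded Distortion

If the curves can be reshaped freely, the increments must be examined again in every piece.

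**Proposition 3.** *Let $K=2$, $C\ge1$, and let $S\le T^{1/4}$ divide $T$. If $R_\mu(\pi,T)\le C\Lambda_\mu+A$ on all instances with $S_\mu\le S$, then $A\ge cS^{1/3}T^{2/3}/C$.*

## 5. The R-ed-RCT Algorithm

We now present *Rising Rested Randomized Controlled Trials* (R-ed-RCT). It replaces every reward $R_t$ by a Bernoulli sample with mean $R_t$. Hence, we may assume that the rewards are Bernoulli.

### 5.1 Regret Decomposition

Each round is declared either *forced* or *tracking* before its arm is drawn. Tracking rounds use a distribution $x$ on $[K]$, initially uniform. The learner pulls $I_t\sim x$, sets $\widehat\ell_t(i)=(1-R_t)\mathbb 1\{I_t=i\}/x(i)$, and updates
$$v(i)=\frac{x(i)e^{-\eta\widehat\ell_t(i)}}{\sum_jx(j)e^{-\eta\widehat\ell_t(j)}},\qquad x(i)\leftarrow\Big(1-\frac1T\Big)v(i)+\frac1{KT},\qquad\eta=T^{-1/3}.$$
Forced rounds leave $x$ unchanged. Let $F$ be their number and let $\mathcal T$ be the set of tracking rounds. Define the *training deficit*
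$$\rho_t:=\max_i\{\mu_i(t,T)-\mu_i(t,N_{i,t-1}+1)\}.$$

**Lemma 4.** *For every $S\ge S_\mu$, every policy of this form satisfies*
$$R_\mu(\pi,T)\le\mathbb E\Big[F+\sum_{t\in\mathcal T}\rho_t\Big]+\mathcal O\big(KT^{2/3}+ST^{1/3}\log T\big).$$

It remains to make the deficit small with few forced rounds.

### 5.2 Estimator Construction

A *probe* of arm $i$ with width $w$ occupies $3w$ consecutive forced rounds. It draws a uniform sign $s\in\{-1,+1\}$ and has three phases:

1. Pull arm $i$ for $w$ rounds.
2. For $w$ rounds, pull arm $i$ if $s=+1$, and another arm if $s=-1$.
3. Pull arm $i$ for $w$ rounds.

Let $X$ be the total reward of phase 3 minus that of phase 1. Let $\psi$ clip its argument to $[-16\sqrt w,16\sqrt w]$. The probe returns
$$Y:=2s\,\psi(X)/w^2,$$
and is called an *outlier* if $|X|>8\sqrt w$.

Both signs measure the arm at the same rounds. The drift is therefore the same under both, and only the number of pulls differs.

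**Lemma 5.** *Consider a probe of arm $i$ that starts after $N\ge1$ pulls of that arm and occupies a set of rounds $\mathcal C\subseteq[T]$. Given the past, let $\theta$ be the mean of $Y$ and $o$ the probability of an outlier.*

*(i) $0\le\theta\le\gamma_i(N)$, whatever the drift.*

*(ii) If $o<0.49$, then $\theta\ge\frac12\min_{t\in\mathcal C}\gamma_i(t,N+3w)$.*

*(iii) If $\mathcal C$ lies in one piece of a partition satisfying (2), $w\le T/S$, and $\gamma_i(N)\le w^{-3/2}$, then $o\le0.02$.*

By (i), the drift cannot simulate an increment. By (ii), it can hide one only by producing outliers, which the learner observes.

### 5.3 Monitoring the Increments

The algorithm has two parameters, an integer $b_0\in[T]$ and a real $\lambda\ge1$. It first pulls every arm $b_0$ times and sets the *training levels* $b_i\leftarrow b_0$. Let $L:=\log_2(T/b_0)+2$. For a target increment $u\in[1/T,1]$ and an integer width $w\le u^{-2/3}$, let
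$$M:=\left\lceil\frac{(200L)^2\lambda}{u^2w^3}\right\rceil,\qquad\delta:=64\sqrt{\frac{\lambda}{Mw^3}}.$$
These choices give
$$M\ge400\lambda,\qquad3L\delta\le u,\qquad wM=\mathcal O\big(L^2\lambda/(uw)^2\big).\tag{4}$$

> **Algorithm 1: Monitor$(u,w,Q)$**, for an integer $Q\ge KM$.
>
> Set $G_i\leftarrow0$ for all $i$, and repeat the following $Q$ times.
> 1. Select at most one arm, each with probability $M/Q$.
> 2. Spend the next $3w$ rounds, called a *cell*, on a probe of the selected arm. If no arm was selected, spend them on tracking.
> 3. Subtract $1/(QT)$ from every $G_i$. If arm $i$ was probed, add $Y/M$ to $G_i$.
> 4. If $G_i>2\delta$, raise an *alarm*: set $G_i\leftarrow0$, pull arm $i$ for $b_i$ rounds, and set $b_i\leftarrow2b_i$.

The levels $b_i$ persist across calls. Arm $i$ has always been pulled at least $b_i$ times, so it raises at most $L-1$ alarms in total. All procedures stop at round $T$.

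Let $\theta_{i,r}$ and $o_{i,r}$ be the quantities of Lemma 5 for a probe of arm $i$ in cell $r$. They are determined at the start of the cell, whether or not that probe takes place.

**Lemma 6.** *Given the history before a call of Monitor, the following statements hold for all arms $i$ with probability at least $1-6Ke^{-\lambda}$. Sums and counts refer to the cells completed by round $T$.*

*(a) At every alarm of arm $i$, $\gamma_i(b_i)>1/T$.*

*(b) $\frac1Q\sum_r\theta_{i,r}\le2u$.*

*(c) Arm $i$ is probed at most $2M$ times, and its number of outliers is within $M/10$ of $\frac MQ\sum_ro_{i,r}$.*

*Moreover, if (a) holds in all calls, the alarms force at most $2\Lambda_\mu$ rounds in total.*

### 5.4 Bounded Distortion Setting

Large increments must be found early, whereas small ones can wait. We therefore lower the target $u$ in stages, and let the outliers select the width.

> **Algorithm 2: R-ed-RCT**, with $b_0=1$ and $\lambda=\log(6KTL^2)$.
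>
> For $u=1,\frac12,\frac14,\dots,2^{-\lfloor\log_2T\rfloor}$:
> 1. Let $w$ be the largest power of two not exceeding $u^{-2/3}$.
> 2. Call Monitor$(u,w,Q)$ with $Q=\max\{KM,\lceil1/(uwL^2)\rceil\}$.
> 3. If some arm had more than $M/4$ outliers, halve $w$ and return to step 2. Otherwise, *accept* the call and pull every arm $3w$ times.
>
> Spend all the remaining rounds on tracking.

A call with $w=1$ has no outliers, so the width is never halved below one.

**Theorem 7.** *On every instance with $\kappa_\mu<\infty$, Algorithm 2 satisfies*
$$R_\mu(\text{R-ed-RCT},T)\le130\,\kappa_\mu\Lambda_\mu+\widetilde{\mathcal O}\big(K\kappa_\mu^{4/3}T^{2/3}+KS_\mu^2\big).$$

The algorithm takes only $K$ and $T$ as inputs. Without drift, (1) shows that it recovers the guarantee of R-ed-UCB up to constants and logarithms.

For additive instances, Theorems 1 and 7, together with (3), determine the least $A$ for which regret $130\Lambda_\mu+A$ can be guaranteed:
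$$A=\widetilde\Theta\big(\min\{T,K(T^{2/3}+S^2)\}\big)\quad\text{over }S_\mu\le S,$$
$$A=\widetilde\Theta\big(\min\{T,KT^{2/3}(1+V)^{4/3}\}\big)\quad\text{over }V_\mu\le V.$$
In particular, the first $T^{1/3}$ changes are free up to logarithms. This contrasts with rotting bandits, where one change point per arm already prevents learning [23]. Proposition 3 shows that the dependence on $\kappa_\mu$ cannot be removed from Theorem 7.

### 5.5 General Setting

When the distortion is unbounded, an increment measured now says nothing about later rounds. We then use a single call of Monitor that spans the whole horizon.

**Theorem 8.** *Let $S\ge(K^2T)^{1/3}$ be an integer such that $\varepsilon:=(KS^2/T)^{1/3}\le1$. Set $b_0=\lceil\varepsilon T/K\rceil$, $\lambda=\log(6K/\varepsilon)$ and $w=\lfloor\varepsilon T/S\rfloor$. Let $\pi$ make the initial pulls and then call Monitor$(1/T,w,Q)$ with $Q=\max\{KM,\lceil T/(3w)\rceil\}$. On every instance with $S_\mu\le S$,*
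$$R_\mu(\pi,T)\le19\Lambda_\mu+\mathcal O\big(\varepsilon T\log^3(2K/\varepsilon)\big).$$

The logarithm depends only on $K/\varepsilon$, which makes the threshold exact. Call a sequence of classes $(\mathcal M_T)$ *learnable* if there are policies $\pi_T$ such that $R_{\mu_T}(\pi_T,T)=o(T)$ for every sequence $\mu_T\in\mathcal M_T$ with $\Lambda_{\mu_T}=o(T)$. Some restriction on the curves is needed even without drift [11].

**Theorem 9 (Learnability threshold).** *Fix $K\ge2$. Under Assumption 1 alone:*

- *the classes $\{\mu:S_\mu\le S_T\}$ are learnable if and only if $S_T=o(\sqrt T)$;*
- *the classes $\{\mu:V_\mu\le V_T\}$ are learnable if and only if $V_T=o(T^{1/4})$.*

As in [11], the policies are not told how fast the curves flatten. This is essential: a learner given a bound on $\Lambda_\mu$ could train every arm for that many rounds and then track.

## 6. Conclusions and Future Works

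Rested improvement and restless drift can be handled together, but their costs do not simply add. Separating the two effects costs $KS^2$, and learnability ends at $S\asymp\sqrt T$, far below the limit for drift alone.

The threshold is exact in the general model, whereas the rate is tight, up to logarithms, for bounded distortion. The optimal rate for unbounded distortion remains open, between the lower bounds of Section 4 and Theorem 8. We have not optimized the constants or the logarithms, and a practical tuning of the algorithm is left for future work.

## Appendix A. Proofs and Derivations

### A.1 Proofs of Section 3

**Proof of (1).** The sequence $a(n)=\min\{1,T\max_i\gamma_i(n)\}$ is non-increasing. Hence $\Lambda_\mu\le K\sum_{n\le\lceil T/K\rceil}a(n)$. Bound the last term of the sum by $1$, and the others using $\min\{1,x\}\le x^q$. ∎

**Proof of (3).** Let $S=\lceil1+(TV_\mu^2)^{1/3}\rceil$. Cut $[T]$ greedily into maximal intervals of variation at most $\sqrt{S/T}$. Every interval but the last, together with the step that leaves it, has variation larger than $\sqrt{S/T}$. So there are at most $1+V_\mu\sqrt{T/S}\le S$ intervals. ∎

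### A.2 Proofs of Section 4

In this subsection, let $g(n):=\frac12\min\{n/m,1\}$ and $\beta:=1/(2m)$. The function $g$ is concave and $\beta$-Lipschitz. It has at most $m$ non-zero increments at integers $n\ge1$, and $\sum_{n\ge1}(\frac12-g(n))\le m/2$. We also use the following bound on the Bernoulli divergence:
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le10(p-p')^2\qquad\text{for }p,p'\in[\tfrac18,\tfrac78].\tag{5}$$

**Proof of Theorem 1.** Suppose that no instance of the stated class satisfies (b). Let $A$ be the supremum of the regret over the instances of the class with $\Lambda_\mu=0$, and let $n_0=128A/(K-1)$. It suffices to bound $A$ from below as in (a). If $n_0>T/4$, then $A>T/512$ and we are done. So assume $n_0\le T/4$.

*Step 1: the instances.* Let $w=\lceil T/S\rceil$, so that $S\le w\le2T/S$. Split $[T]$ into $S'\le S$ blocks of length at most $w$. Let $a=(2048w)^{-1/2}$. For each arm $i\ge2$, draw independent standard Gaussians $\xi_{i,1},\dots,\xi_{i,S}$ and set $d_{i,k}=a\sum_{l<k}\xi_{i,l}$. Define
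$$\mathcal G_i=\Big\{\max_{k\le S}|d_{i,k}|\le\tfrac18,\quad\sum_{k\le S}e^{\xi_{i,k}^2/4}\le46S\Big\}.$$
Kolmogorov's and Markov's inequalities give $\mathbb P(\mathcal G_i^c)\le64Sa^2+\sqrt2/46\le1/16$. We condition each walk on its event $\mathcal G_i$.

In the *null* instance, arm $1$ has mean $\frac12$, and arm $i\ge2$ has mean $\frac14+d_{i,k}$ in block $k$. The *$j$-th alternative* adds $g(n)$ to the mean of arm $j$. All means lie in $[\frac18,\frac78]$. The training cost is $0$ under the null and at most $m$ under an alternative. By Jensen's inequality for $x\mapsto e^{x^2/4}$,
$$V_\mu\le a\sum_{k\le S}\max_i|\xi_{i,k}|\le2aS\sqrt{\log(46K)}.$$
Thus, all these instances belong to the class.

*Step 2: the policy distinguishes them.* Under the null, each pull of an arm $i\ge2$ costs at least $\frac18$. Averaging over the walks, some arm $j\ge2$ has $\mathbb E[N_{j,T}]\le8A/(K-1)$. Hence, the event $E=\{N_{j,T}\le n_0\}$ has probability at least $15/16$.

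Under the $j$-th alternative, the fully trained arm $j$ exceeds all the others by at least $\frac18$. Comparing $\pi$ with always pulling $j$ gives
$$\tfrac18\mathbb E[T-N_{j,T}]-\tfrac m2\le\tfrac T{64}.$$
So $\mathbb E[T-N_{j,T}]\le3T/16$, and $E$ has probability at most $1/4$.

Now remove the conditioning on $\mathcal G_j$, and clip the means of arm $j$ to $[\frac18,\frac78]$. Call the resulting laws $P_0$ (null) and $P_1$ (alternative). Probabilities change by at most $1/16$, so $P_0(E)\ge\frac78$ and $P_1(E)\le\frac5{16}$.

*Step 3: the information bound.* Let $N^k$ be the number of pulls of arm $j$ before block $k$. Augment the history with the walks of the other arms and, at the start of block $k$, with the variable
$$Z_k=d_{j,k}\ \text{ under }P_0,\qquad Z_k=d_{j,k}+g(N^k)\ \text{ under }P_1.$$
Under both laws, $Z_1=0$. Stop the history when pull number $\lfloor n_0\rfloor+1$ of arm $j$ is selected, before its reward is observed. The stopped history determines $E$. By Pinsker's inequality, the KL divergence $D$ between its two laws is at least $\frac12$.

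We bound $D$ by the chain rule. Let $n_k\le w$ be the number of rewards of arm $j$ observed in block $k$ before stopping, so that $\sum_kn_k\le n_0$. The actions and the rewards of the other arms contribute nothing. There are two other contributions.

- Given $Z_k$, the two means of the $l$-th reward of arm $j$ in block $k$ differ by at most $\beta l$. By (5), the block contributes at most $10\beta^2n_k^3$.
- Given the past, $Z_{k+1}-Z_k$ is Gaussian with variance $a^2$ under both laws, and its two means differ by at most $\beta n_k$. It contributes at most $1024\,w\beta^2n_k^2$.

Therefore,
$$\frac12\le D\le\beta^2\,\mathbb E_0\Big[10\sum_{k\le S'}n_k^3+1024\,w\sum_{k<S'}n_k^2\Big]\le1034\,\beta^2w^2n_0.$$
This gives $n_0\ge(mS/T)^2/2068$.

The construction with $S=1$ also belongs to the class. For it, the second sum is empty, so $\frac12\le10\beta^2n_0^3$, that is, $n_0\ge(m^2/5)^{1/3}$. Since $A=(K-1)n_0/128$, the claim follows. ∎

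**Proof of Proposition 3.** Use $S$ blocks of length $w=T/S$ and let $m=w/(128C)$. Since $w\ge S^3$, we have $\min\{m,Sm^{2/3}\}\ge S^{1/3}T^{2/3}/(128C)$. Suppose that $A\le c\min\{m,Sm^{2/3}\}$ for a small $c$.

Under $P_0$, arm $1$ has mean $\frac12$, and arm $2$ has mean $Z_k$ in block $k$. The $Z_k$ are independent and uniform on $[\frac18,\frac38]$. Then $\mathbb E_0[N_{2,T}]\le8A$. Fix a block $k$ in which arm $2$ is pulled at most $8A/S$ times in expectation, and let $N$ be its number of pulls before that block. Let $E$ be the event that $N\le128A$ and that arm $2$ is pulled at most $128A/S$ times in block $k$. By Markov's inequality, $P_0(E)\ge\frac78$.

Let $P_1$ add $g(n)$ to the mean of arm $2$ in block $k$ only. Let the auxiliary law $P'$ add $g(n)-g(N)$ instead. Shifting $Z_k$ by $g(N)$ changes its law by at most $4g(N)$ in total variation, so $P_1(E)\ge P'(E)-256A/m$. By (5), the divergence between $P_0$ and $P'$, stopped when $E$ is decided, is at most $10\beta^2(128A/S)^3$. For small $c$, Pinsker's inequality gives $P_1(E)\ge\frac12$, and we also have $128A/S\le w/2$.

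Under $P_1$, compare $\pi$ with the policy that pulls arm $2$ exactly in block $k$. The average regret is at least $\frac12\cdot\frac w2\cdot\frac18-\frac m2>\frac w{64}$. However, $C\Lambda_\mu+A\le Cm+m\le w/64$, a contradiction. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 4.** Fix a partition satisfying (2). On the piece that starts at round $t_0$, let $i_t^\star$ be a fixed maximizer of $\mu_i(t_0,T)$. Then
$$\max_i\mu_i(t,T)\le\mu_{i_t^\star}(t,N_{i_t^\star,t-1}+1)+\rho_t+2\sqrt{S/T}.$$
Let $x_t$ and $v_t$ be the vectors used at the tracking round $t$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get, for every $i$,
$$\langle x_t,\widehat\ell_t\rangle-\widehat\ell_t(i)\le\frac1\eta\log\frac{v_t(i)}{x_t(i)}+\frac\eta2\langle x_t,\widehat\ell_t^{\,2}\rangle.$$
We always have $x_t(i)\ge1/(KT)$, and the next value of $x(i)$ is at least $(1-1/T)v_t(i)$. With $i=i_t^\star$, the logarithms therefore telescope within each piece, and their total is at most $S\log(KT)+2$.

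Given the past and $t\in\mathcal T$, the mean of $\widehat\ell_t(i)$ is $1-\mu_i(t,N_{i,t-1}+1)$, and that of $\langle x_t,\widehat\ell_t^{\,2}\rangle$ is at most $K$. Each forced round costs at most $1$. Hence
$$R_\mu(\pi,T)\le\mathbb E\Big[F+\sum_{t\in\mathcal T}\rho_t\Big]+2\sqrt{ST}+\frac{S\log(KT)+2}\eta+\frac{\eta KT}2.$$
To conclude, use $K\le T$ and $2\sqrt{ST}\le ST^{1/3}+T^{2/3}$. ∎

**Proof of Lemma 5.** Let $X^\pm$ have the law of $X$ given $s=\pm1$, and let $x^\pm$ be its mean. Each is a signed sum of $2w$ independent bits, so its variance is at most $w/2$. Phase 1 has the same law under both signs. If $t_j$ is the $j$-th round of phase 3, the corresponding bit has mean
$$p_j^+=\mu_i(t_j,N+2w+j)\qquad\text{or}\qquad p_j^-=\mu_i(t_j,N+w+j).$$
By Assumption 1,
$$w\,\gamma_i(t_j,N+3w)\le p_j^+-p_j^-\le w\,\gamma_i(N).\tag{6}$$
Raise the means from $p_j^-$ to $p_j^+$ one at a time. Let $X_j$ be the signed sum of the other $2w-1$ bits at step $j$. Then
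$$w^2\theta=\mathbb E\psi(X^+)-\mathbb E\psi(X^-)=\sum_{j=1}^w(p_j^+-p_j^-)\,\mathbb E[\psi(X_j+1)-\psi(X_j)].\tag{7}$$

(i) Each expectation in the last sum lies in $[0,1]$. Apply (6).

(ii) Suppose that $|x^s|>13\sqrt w$ for one of the signs. Chebyshev's inequality then gives $o\ge\frac12(1-0.02)=0.49$, which is excluded. So $|x^\pm|\le13\sqrt w$. The mean of $X_j$ lies in $[x^--1,x^+]$, and $|X_j-\mathbb EX_j|\le\sqrt w$ with probability at least $\frac12$. On that event,
$$|X_j|\le14\sqrt w+1\le16\sqrt w-1,$$
and so $\psi(X_j+1)-\psi(X_j)=1$. Apply (6) and (7).

(iii) Pair the $j$-th rounds of phases 1 and 3. Their pull counts differ by at most $2w$. By (2),
$$|x^\pm|\le w\sqrt{S/T}+2w^2\gamma_i(N)\le3\sqrt w.$$
Chebyshev's inequality gives $o\le0.02$. ∎

**Proof of Lemma 6.** Let $\chi_{i,r}$ indicate that arm $i$ is probed in cell $r$. Whether a cell will be completed by round $T$ is known at its start. We can therefore apply Lemma 10, setting $U_r=0$ for the other cells. For each arm, we use three choices of $U_r$: the value $Y_rw^{3/2}/32$, the outlier indicator, and the constant $1$. A union bound gives the stated probability.

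Since $2\sqrt{\lambda M}\le M/10$ by (4), the last two choices prove (c). The first gives, for all $k$,
$$\Big|\frac1M\sum_{r\le k}\chi_{i,r}Y_r-\frac1Q\sum_{r\le k}\theta_{i,r}\Big|\le\delta.\tag{8}$$

(a) At an alarm, the updates of $G_i$ since its last reset sum to more than $2\delta$. Apply (8) at both ends of this range of cells. It follows that $\sum_r(\theta_{i,r}-1/T)>0$ over the range, so some $\theta_{i,r}$ exceeds $1/T$. At the start of that cell, the arm had $N\ge b_i$ pulls. Lemma 5(i) gives $\gamma_i(b_i)\ge\gamma_i(N)>1/T$.

(b) One update increases $G_i$ by at most $32w^{-3/2}/M\le\delta$. So $G_i\le3\delta$ at each of the at most $L-1$ alarms, and $G_i\le2\delta$ at the end. The sum of all updates is thus at most $3L\delta-\delta$. By (8) and (4),
$$\frac1Q\sum_r\theta_{i,r}\le\frac1T+3L\delta\le2u.$$

For the last claim, let $\bar b_i$ be the level of arm $i$ at its last alarm, or $0$ if there is none. Its alarms force at most $2\bar b_i$ rounds. By (a), $T\gamma_i(n)>1$ for all $n\le\bar b_i$. Moreover, $\sum_i\bar b_i\le\sum_iN_{i,T}=T$. The definition of $\Lambda_\mu$ gives $\sum_i\bar b_i\le\Lambda_\mu$. ∎

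**Proof of Theorem 7.** We drop the subscript $\mu$. There are at most $L$ stages, each with at most $L$ calls. So Lemma 6 holds for all calls with probability at least $1-1/T$. Since $F+\sum_{t\in\mathcal T}\rho_t\le T$, the complementary event adds at most $1$ to the bound of Lemma 4. We work on the good event.

*Step 1: accepted calls bound the increments.* In an accepted call, Lemma 6(c) gives $\frac1Q\sum_ro_{i,r}\le0.35$ for every arm. Hence, at least $Q/4$ cells have $o_{i,r}<0.49$. Let $N$ be the number of pulls of arm $i$ at the end of the call. By Lemma 5(ii), these cells have $\theta_{i,r}\ge\gamma_i(N+3w)/(2\kappa)$. The other cells have $\theta_{i,r}\ge0$. Lemma 6(b) then yields
$$\gamma_i(N+3w)\le16\kappa u.$$
The algorithm next pulls every arm $3w$ times. Consequently, throughout the stage with target $u$,
$$\gamma_i(N_{i,t-1})\le32\kappa u\qquad\text{for all }i.\tag{9}$$
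This is trivial in the first stage. After the last stage, it holds with $u=1/T$.

*Step 2: the widths remain large.* Let
$$w^\star=\min\big\{(32\kappa u)^{-2/3},\ (10SuL^2)^{-1}\big\}.$$
Consider a completed call with $w\le w^\star$. Then $w\le T/S$ and $Q\ge10S$. The cells are disjoint, so fewer than $S$ of them meet more than one piece. By (9), Lemma 5(iii) applies to all the others. Hence $\frac1Q\sum_ro_{i,r}\le0.12$. Every arm then has at most $0.22M$ outliers, and the call is accepted.

The first call of a stage has $w\ge u^{-2/3}/2\ge w^\star/2$. It follows that every call has $w\ge w^\star/2$. By (4) and $u\ge1/T$,
$$KwM=\mathcal O(W),\qquad W:=K\lambda L^2\big(\kappa^{4/3}T^{2/3}+L^4S^2\big).$$

*Step 3: forced rounds.* By Lemma 6(c), the probes of a call and the pulls that follow its acceptance take at most $6KwM+3Kw$ rounds. Alarms take at most $2\Lambda$ rounds overall. The initial pulls and an incomplete last cell take at most $K+3T^{2/3}$ rounds. Hence $F\le2\Lambda+\mathcal O(L^2W)$.

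*Step 4: the deficit.* Since $32\kappa u\ge1/T$, inequality (9) gives $\gamma_i(n)\le32\kappa u\min\{1,T\gamma_i(n)\}$ for all $n\ge N_{i,t-1}$. Summing over $n<T$ yields
$$\rho_t\le\min\{1,32\kappa u\Lambda\}.$$
A call contains at most $3wQ\le6KwM+3/(uL^2)$ tracking rounds. Its total deficit is therefore at most $6KwM+96\kappa\Lambda/L^2$. The rounds after the last stage contribute at most $32\kappa\Lambda$. Thus $\sum_{t\in\mathcal T}\rho_t\le128\kappa\Lambda+\mathcal O(L^2W)$.

Finally, Lemma 4 and $ST^{1/3}\le S^2+T^{2/3}$ give
$$R_\mu(\text{R-ed-RCT},T)\le130\kappa\Lambda+\mathcal O\big(K\kappa^{4/3}T^{2/3}\log^5T+KS^2\log^9T\big).\qquad∎$$

**Proof of Theorem 8.** Let $W=\varepsilon T\log^3(2K/\varepsilon)$. The assumptions imply $K\le S\le\sqrt T$ and
$$1\le\varepsilon T/S\le(\varepsilon T/K)^{2/3}.$$
Hence $\varepsilon T/(2S)\le w\le\min\{T/S,\ b_0^{2/3}\}$, and in particular $w\le T^{2/3}$. By (4),
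$$KwM=\mathcal O(KS^2\varepsilon^{-2}L^2\lambda)=\mathcal O(W).$$
If $KM>\lceil T/(3w)\rceil$, then $T=\mathcal O(W)$ and the claim is trivial. It is also trivial if $\Lambda_\mu=T$. So assume that $3wQ\le4T$ and $\Lambda_\mu<T$.

Let $m_i$ be the number of $n\in[T]$ with $\gamma_i(n)>1/T$. Since $\Lambda_\mu<T$, its definition gives
$$\sum_im_i\le\Lambda_\mu,\qquad\sum_{m_i<n\le T}\gamma_i(n)\le\Lambda_\mu/T\quad\text{for every }i.\tag{10}$$

Lemma 6 fails with probability at most $\varepsilon$, which costs at most $\varepsilon T$. On the good event, $F\le2\Lambda_\mu+\mathcal O(W)$. The cells that are incomplete or meet more than one piece contain at most $3wS\le3\varepsilon T$ rounds.

Consider a tracking round $t$ in any other cell $r$. Let $N\ge b_0$ be the number of pulls of arm $i$ at the start of the cell. Then $\gamma_i(N)\le1/b_0\le w^{-3/2}$. By Lemma 5(iii) and (ii), some round $t'$ of the cell satisfies $\gamma_i(t',N+3w)\le2\theta_{i,r}$. By (2) and (10),
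$$\mu_i(t,T)-\mu_i(t,N)\le2\sqrt{\frac ST}+\sum_{n=N}^{T-1}\gamma_i(t',n)\le2\sqrt{\frac ST}+\frac{3w}{b_0}+2m_i\theta_{i,r}+\frac{\Lambda_\mu}T.$$
Here we split the sum into its first $3w$ terms, the remaining terms with $n\le m_i$, and those with $n>m_i$. We have $\sqrt{S/T}\le\varepsilon$ and $w/b_0\le K/S\le\varepsilon$. Therefore
$$\rho_t\le5\varepsilon+\frac{\Lambda_\mu}T+2\sum_im_i\theta_{i,r}.$$
By Lemma 6(b), $3w\sum_r\theta_{i,r}\le6wQ/T\le8$ for every arm. Summing over the rounds gives $\sum_{t\in\mathcal T}\rho_t\le17\Lambda_\mu+8\varepsilon T$.

Finally, $\varepsilon T=K^{1/3}(ST)^{2/3}$ and $K\le S\le\sqrt T$, so the last term of Lemma 4 is $\mathcal O(\varepsilon T)$. ∎

**Proof of Theorem 9.** Suppose that $S_T=o(\sqrt T)$. Apply Theorem 8 with $S=\lceil\max\{S_T,(K^2T)^{1/3}\}\rceil$. Then $\varepsilon\to0$, and the regret is at most $19\Lambda_\mu+o(T)$. By (3), this also covers $V_T=o(T^{1/4})$.

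Conversely, suppose that $S_T\ne o(\sqrt T)$, or that $V_T\ne o(T^{1/4})$. Along a subsequence of horizons, the class then contains all the instances of Theorem 1 for some $S\in[c'\sqrt T,\sqrt T]$, where $c'>0$ does not depend on $T$.

Suppose that the policies $\pi_T$ witness learnability. Their worst regret $A_T$ over the instances of the class with $\Lambda_\mu=0$ is $o(T)$. Let
$$m_T=T\big((A_T+1)/T\big)^{1/4}=o(T).$$
Then $(m_TS/T)^2\ge c'^2\sqrt{T(A_T+1)}$, and the ratio of this quantity to $A_T+1$ tends to infinity. Alternative (a) of Theorem 1 therefore fails for large $T$. Alternative (b) provides instances with $\Lambda_\mu\le m_T=o(T)$ and regret at least $T/64$, a contradiction. ∎

## Appendix B. Technical Lemmas

**Lemma 10.** *Let $(\mathcal F_r)$ be a filtration and let $0<\lambda\le M\le Q$. For $r\in[Q]$, let $\chi_r\in\{0,1\}$ and $U_r\in[-1,1]$ be $\mathcal F_{r+1}$-measurable, with $\mathbb P(\chi_r=1\mid\mathcal F_r)=M/Q$. Let $\bar U_r=\mathbb E[U_r\mid\mathcal F_r,\chi_r=1]$. With probability at least $1-2e^{-\lambda}$,*
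$$\max_{k\le Q}\Big|\sum_{r\le k}\Big(\chi_rU_r-\frac MQ\bar U_r\Big)\Big|\le2\sqrt{\lambda M}.$$

**Proof.** We have $e^y\le1+y+y^2$ on $[-1,1]$. So, for $|z|\le1$,
$$\mathbb E[e^{z\chi_rU_r}\mid\mathcal F_r]\le\exp\Big(\frac MQ(z\bar U_r+z^2)\Big).$$
Let $D_k$ be the partial sum in the statement. Then $\exp(zD_k-kMz^2/Q)$ is a non-negative supermartingale. By Ville's inequality, with probability at least $1-e^{-\lambda}$, we have $zD_k\le\lambda+Mz^2$ for all $k$. Take $z=\pm\sqrt{\lambda/M}$. ∎

**Lemma 11.** *If the rewards are $\sigma^2$-subgaussian with means in $[0,1]$, the bounds of Theorems 7 and 8 are attainable up to a factor $\mathcal O(1+\sigma\sqrt{\log T})$, provided that $\sigma$ is known.*

**Proof.** We may assume $\sigma>0$. Let $B=2\sigma\sqrt{\log T}$. Clip each reward to $[-B,1+B]$, map it affinely to $[0,1]$, and round it to a bit. The mean of this bit differs from $\mu'=(\mu+B)/(1+2B)$ by at most
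$$\frac1{2B}\int_B^\infty2e^{-x^2/(2\sigma^2)}\,dx\le T^{-2}.$$
The interaction can thus be coupled, with probability at least $1-1/T$, with the interaction on the Bernoulli instance $\mu'$. The quantities $\Lambda$, $S$ and $\kappa$ of $\mu'$ are no larger than those of $\mu$. Moreover, the regret of any sequence of actions under $\mu$ is $1+2B$ times its regret under $\mu'$. ∎
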